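# Must Anyone Be Neutral? From Reciprocal Bias to Objective Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced fact-checking tries to learn the quality of a note from ideologically biased reviewers. In the bilinear model behind X's Community Notes this is known to be impossible, because ratings cannot reveal which ideology is neutral. We prove that no neutral reference is needed when bias is *reciprocal*. Suppose a rating is quality, plus a reviewer intercept, minus an unknown symmetric dissimilarity between the positions of the reviewer and the note. If reviewers and notes occupy the same positions, in any proportions, then the ratings determine every quality difference. The ideology space, the dissimilarity and the dependence between quality and leaning are arbitrary. A polynomial-time rule with no tuning parameters recovers the qualities, even under a weaker condition that lets reviewers differ in partisanship. When bias is at most $B$ and ratings lie within $\varepsilon$ of the model, the optimal error is $\Theta(\varepsilon\log(B/\varepsilon))$ in the symmetric case and $\Theta(\sqrt{B\varepsilon})$ under the weaker condition. Neither rate depends on the dimension or on the skew of the pool. We deduce a jury theorem for sparse, self-selected and partly forged binary votes, and show that rankings alone suffice in rich populations.

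## 1 Introduction

A volunteer who rates a fact-checking note reacts both to how good it is and to whose side it seems to take. Community Notes tries to separate the two by Biased Matrix Factorization (BMF), which fits each rating as intercepts plus a product $u_iv_j$ of reviewer ideology and note leaning (Wojcik et al., 2022).

Gamba et al. (2026a) showed that this fit leaves the zero of the ideology scale undetermined. Moving that *anchor* reorders the notes and changes no rating. When quality is uncorrelated with leaning, BMF is guaranteed to find the true order only if the pool is neutral on average. Their sequel shows that every exact fit of the model ranks notes from the viewpoint of a single ideology (Gamba et al., 2026b). A platform is left to choose whose opinion to publish. **Is there a natural kind of bias under which ratings alone reveal quality, however one-sided the pool?**

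We show that there is. Write the rating of reviewer $i$ on note $j$ as

$$r_{ij}=b_i+q_j-D_{ij}, \tag{1}$$

where $b_i$ is an intercept, $q_j$ is quality, and $D_{ij}\ge 0$ is the *discount* taken for ideological reasons. The leading case is the valence model of spatial voting, $D_{ij}=d(u_i,v_j)$ for a symmetric dissimilarity $d$. The mechanism does not know $d$, the positions, or the space they lie in.

Our assumption is that discounts are returned. If $i$ marks down $j$, then some reviewer friendly to $j$ marks down, by at least as much, some note to which $i$ is friendly. This restricts how the sides treat each other and leaves their sizes free.

| Reviewer | Left note ($q=10$) | Center note ($q=8$) | Right note ($q=9$) |
|---|---|---|---|
| Left ($b=0$) | 10 | 6 | 1 |
| Center ($b=3$) | 11 | 11 | 10 |
| Right ($b=1$) | 3 | 7 | 10 |

*Table 1: Running example, with positions $-1,0,1$ and $d(x,y)=2(x-y)^2$. The center note is the worst, yet every reviewer rates it $1/2$ above her average for the other two. No weighted average of reviewers, and no anchor, ranks it last. Our mechanism recovers all quality differences exactly.*

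We prove three groups of results.

1. **Reciprocity identifies quality.** A simple egalitarian rule, which we call *leveling*, recovers all discounts if and only if they are reciprocal (Theorem 7, Corollary 8).
2. **The optimal error under misspecification is dimension-free.** If ratings are within $\varepsilon$ of the model, leveling errs by $O(\sqrt{B\varepsilon})$. For symmetric discounts a second polynomial-time mechanism errs by $O(\varepsilon\log(B/\varepsilon))$ (Theorem 9). No mechanism improves either rate (Theorem 10).
3. **Votes or rankings are enough.** Any fixed accuracy is reached with a number of binary votes linear in the number of reviewers and notes (Theorem 12). In rich populations, quality is identified even when every reviewer uses her own unknown rating scale (Theorem 13).

**Related work.** The closest works are the two papers of Gamba et al. Their impossibility results concern the intercept of the bilinear model and remain valid; Remark 4 relates that target to ours. Goyal et al. (2026) add a sensitivity parameter for each reviewer and select a decomposition through regularization and sign constraints. Valence goes back to Stokes (1963). Azrieli (2009) axiomatizes the Euclidean valence model when voters' ideal points are observed.

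When rows and columns carry matching labels, removing row and column effects from a symmetric matrix is classical. The identity behind (2) below appears in choice theory (Luce, 1963), quasi-symmetry (Caussinus, 1965) and trade (Head and Ries, 2001). Symmetry plays the same role in inverse optimal transport (González-Sanz et al., 2024). Our difficulty is that nobody tells us which reviewers correspond to which notes, and a small perturbation can make many correspondences plausible.

We borrow several tools. Leveling applies the progressive filling of max–min fairness (Bertsekas and Gallager, 1992), a relative of the nucleolus (Schmeidler, 1969) and of max-balancing (Schneider and Schneider, 1991). Theorem 9 uses approximate bisimulation (Girard and Pappas, 2007) and a doubling recursion familiar from approximate midpoint convexity (Házy and Páles, 2004). Theorem 12 denoises by max-norm logistic regression (Srebro and Shraibman, 2005; Cai and Zhou, 2013). The functional equation in Theorem 13 is in the style of conjoint measurement (Krantz et al., 1971).

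## 2 Ideological Discounts and the Reciprocal Setting

### 2.1 The Ground Truth Model

There are $n$ reviewers and $m$ notes. An *entry* is a pair $e=(i,j)$, and we write $D_e$ for $D_{ij}$.

**Definition 1 (Instance).** Fix $B>0$. An instance is a triple $(b,q,D)$ with $b\in\mathbb R^n$, $q\in\mathbb R^m$ and $D\in[0,B]^{n\times m}$. Its ratings are given by (1).

A constant can always move between $b$ and $q$, so we measure error by

$$\operatorname{err}(\hat q,q)=\min_{c\in\mathbb R}\max_j|\hat q_j-q_j-c|.$$

Until Section 5, a mechanism sees a matrix $z$ with $\|z-r\|_\infty=\max_e|z_e-r_e|\le\varepsilon$. The perturbation is arbitrary, so it covers misspecification as well as estimation error.

### 2.2 Reciprocity

**Definition 2 (Reciprocal discounts).** The entry $(k,l)$ *$\varepsilon$-answers* the entry $(i,j)$ if

$$D_{il}\le\varepsilon,\qquad D_{kj}\le\varepsilon,\qquad D_{kl}\ge D_{ij}-\varepsilon .$$

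The matrix $D$ is *$\varepsilon$-reciprocal* if every entry has an $\varepsilon$-answer. It is *reciprocal* if this holds with $\varepsilon=0$.

A zero entry answers itself. The definition mentions no geometry, but spatial models satisfy it. Call $d:X\times X\to[0,B]$ a *dissimilarity* on a set $X$ if it is symmetric and $d(x,x)=0$ for all $x$.

**Proposition 3 (Spatial models are reciprocal).** *Let $d$ be a dissimilarity and let $u_i,v_j\in X$. Then $D$ is reciprocal in each of the following cases.*

*(a) Mirrored instances: $D_{ij}=d(u_i,v_j)$, and $\{u_i\}=\{v_j\}$ as sets.*

*(b) Unequal partisanship: $0\le D_{ij}\le d(u_i,v_j)$, $\{u_i\}=\{v_j\}$, and each occupied position has a reviewer for whom $D_{ij}=d(u_i,v_j)$ for all $j$.*

*(c) Metric discounts: $d$ satisfies the triangle inequality, $\{v_j\}\subseteq\{u_i\}$, and $D_{ij}=d(u_i,v_j)-\min_l d(u_i,v_l)$.*

*Proof.* Fix $(i,j)$. In (b), which includes (a), take a reviewer $k$ at $v_j$ who applies the full discount, and a note $l$ at $u_i$. Then $D_{il}=D_{kj}=0$ and $D_{kl}=d(v_j,u_i)\ge D_{ij}$. In (c), take $k$ at $v_j$ and let $l$ be a note nearest to $u_i$. Again $D_{il}=D_{kj}=0$, and $D_{ij}\le d(v_l,v_j)=D_{kl}$. ∎

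Case (b) admits any number of moderate or unbiased reviewers. In case (c) the subtracted minimum is absorbed into $b_i$ and leaves quality unchanged. For metric discounts it is therefore enough that each note has one reviewer at its position.

**Remark 4 (Relation to BMF).** A bilinear rating $b_i+\tilde q_j+u_iv_j$ can be written as

$$(b_i+u_i^2/2)+q_j-d(u_i,v_j),\qquad q_j=\tilde q_j+v_j^2/2,\quad d(x,y)=(x-y)^2/2.$$

The score anchored at $\gamma$ is $\tilde q_j+\gamma v_j=q_j-d(\gamma,v_j)+\gamma^2/2$. Every anchored score is thus our quality with one viewpoint's discount left in. Gamba et al. (2026a) prove that ratings cannot single out the viewpoint $\gamma=0$. Our target is the value with no discount left in.

## 3 How Reciprocity Resolves the Ambiguity

### 3.1 The Leveling Mechanism

For entries $e=(i,j)$ and $f=(k,l)$, define the *contrast*

$$C_z(e,f)=z_{il}+z_{kj}-z_{ij}-z_{kl}.$$

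It measures how much reviewers $i$ and $k$ disagree about notes $j$ and $l$. It is symmetric in $e,f$ and vanishes when $e=f$. Intercepts and qualities cancel, so

$$C_r(e,f)=D_e+D_f-D_{il}-D_{kj}\le D_e+D_f,\qquad |C_z(e,f)-C_r(e,f)|\le4\varepsilon. \tag{2}$$

The mechanism looks for discounts large enough to explain every disagreement. It starts them all at a high common level and lowers them together, freezing each one when it can fall no further.

**Definition 5 (Leveling).** Start with an empty set $F$ of frozen entries. In each round compute, for $e\notin F$,

$$t(e)=\max\Big\{\max_{f\notin F}\tfrac12C_z(e,f),\ \max_{f\in F}\big(C_z(e,f)-E_f\big)\Big\},$$

ignoring the second term if $F$ is empty. Let $t=\max_{e\notin F}t(e)$. Freeze every $e\notin F$ with $t(e)=t$, and set $E_e=t$. When all entries are frozen, output

$$\hat q_j=\frac1n\sum_i(z_{ij}+E_{ij}).$$

There are at most $nm$ rounds, so the running time is polynomial. The mechanism is told neither $B$ nor $\varepsilon$.

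**Lemma 6 (Balance conditions).** *The matrix $E$ satisfies:*

- *(L1) $E_e+E_f\ge C_z(e,f)$ for all $e,f$.*
- *(L2) For every $e$ there is an $f$ with $E_e+E_f=C_z(e,f)$ and $E_f\ge E_e$.*

*Proof.* Suppose $e$ survives a round at level $t$. Every term of $t(e)$ is then below $t$. For a newly frozen $f$, the term $C_z(e,f)/2<t$ is replaced by $C_z(e,f)-t<t$. Hence the levels decrease.

If $e$ is frozen in the same round as $f$ or later, (L1) follows from the definition of $t(e)$. For (L2), take an $f$ attaining $t(e)$ in the round when $e$ is frozen. If $f\in F$, it was frozen at a higher level. Otherwise $t(f)\ge C_z(e,f)/2=t$, so $f$ is frozen together with $e$. In both cases the constraint is tight. ∎

**Running example.** The largest contrast in Table 1 is $10+10-1-3=16$, so the first round freezes the two off-diagonal corners at $8$. The second freezes the other four off-diagonal entries at $2$, and the third freezes the diagonal at $0$. Each row of $z+E$ is $(10,8,9)$ plus a constant.

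### 3.2 Main Result: Leveling Recovers Quality

**Theorem 7 (Recovery under reciprocity).** *Let $D$ be $\varepsilon$-reciprocal and let $\|z-r\|_\infty\le\varepsilon$. Every matrix $E$ satisfying (L1) and (L2) obeys*

$$\|E-D\|_\infty\le\sqrt{10B\varepsilon}+9\varepsilon .$$

*In particular, with $\bar b=\frac1n\sum_i b_i$, leveling satisfies*

$$\max_j|\hat q_j-q_j-\bar b|\le\sqrt{10B\varepsilon}+10\varepsilon .$$

The idea is that errors escalate. Overestimating one discount forces an underestimate of a larger discount. By reciprocity, that forces a new overestimate. Bounded discounts cannot sustain this for long.

*Proof.* Let $g=E-D$.

**Step 1: From an overestimate to an underestimate.** Given $e$, choose $f$ by (L2). By (2), $E_e+E_f\le D_e+D_f+4\varepsilon$. Together with $E_f\ge E_e$, this gives

$$g_f\le-g_e+4\varepsilon,\qquad D_f=E_f-g_f\ge D_e+2g_e-4\varepsilon. \tag{3}$$

**Step 2: From an underestimate to an overestimate.** Given any entry $f$, let $e'$ be an $\varepsilon$-answer to it. By (L1) and (2), $E_f+E_{e'}\ge D_f+D_{e'}-6\varepsilon$. Hence

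$$g_{e'}\ge-g_f-6\varepsilon,\qquad D_{e'}\ge D_f-\varepsilon. \tag{4}$$

**Step 3: Iterate.** By (3) and (4), every $e$ has a successor $e'$ with

$$g_{e'}\ge g_e-10\varepsilon,\qquad D_{e'}\ge D_e+2g_e-5\varepsilon .$$

Follow $T$ successors. Since $D$ stays in $[0,B]$,

$$B\ge\sum_{t=0}^{T-1}(2g_e-20t\varepsilon-5\varepsilon),\qquad\text{so}\qquad g_e\le\frac{B}{2T}+5\varepsilon(T-1)+\frac52\varepsilon .$$

Take $T=\lceil\sqrt{B/(10\varepsilon)}\,\rceil$, or let $T\to\infty$ if $\varepsilon=0$. Then $g_e\le\sqrt{10B\varepsilon}+\frac52\varepsilon$ for all $e$. By (4), $-g_f\le\sqrt{10B\varepsilon}+\frac{17}2\varepsilon$ for all $f$. Finally, $z_{ij}+E_{ij}$ is within $\varepsilon+|g_{ij}|$ of $b_i+q_j$. ∎

**Corollary 8 (Exact recovery).** *On exact ratings, leveling returns $E=D$ if and only if $D$ is reciprocal. Two reciprocal instances with the same ratings have the same discounts, and their qualities differ by a constant. The second statement also holds for infinite sets of reviewers and notes.*

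*Proof.* Reciprocity gives $E=D$ by Theorem 7. By (2), when $z=r$ the matrix $D$ always satisfies (L1), and it satisfies (L2) exactly when it is reciprocal. This proves the converse. It also shows that the discounts $D'$ of a second reciprocal instance satisfy (L1) and (L2). Steps 1–3 do not use finiteness, so $D'=D$. ∎

In a mirrored instance, a million reviewers on one side and a single reviewer on the other therefore yield the same quality differences as a balanced pool.

### 3.3 Symmetric Discounts Allow Nearly Linear Error

For mirrored instances the square root can be removed. This matters when bias is only roughly symmetric. If $|d(x,y)-d(y,x)|\le2\varepsilon$, then symmetrizing $d$ moves no rating by more than $\varepsilon$.

Call a symmetric relation $S$ on entries a *$\theta$-bisimulation for $z$* if, for every $(e,e')\in S$ and every entry $f'$, there is an entry $f$ with

$$(f,f')\in S,\qquad |C_z(e,f)-C_z(e',f')|\le\theta .$$

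A union of $\theta$-bisimulations is again one, so there is a largest, $S_\theta(z)$. It contains the identity relation. Define

$$\hat D_e=\max\{\tfrac12C_z(e,e'):(e,e')\in S_{8\varepsilon}(z)\},\qquad \hat q_j=\frac1n\sum_i(z_{ij}+\hat D_{ij}). \tag{5}$$

**Theorem 9 (Recovery under symmetry).** *Let $0<\varepsilon\le B$. Given $z$ and $\varepsilon$, the estimate (5) is computable in polynomial time. If the instance is mirrored and $\|z-r\|_\infty\le\varepsilon$, then*

$$\operatorname{err}(\hat q,q)\le4\varepsilon\log_2(4B/\varepsilon).$$

*Proof sketch.* Swapping the positions of reviewer and note is an exact bisimulation for $r$, so the maximum in (5) includes the correct partner of $e$. To control the false partners, let $\omega(\theta)$ be the largest difference in discount between two entries related by $S_\theta(r)$. Reflecting a false match through a true one doubles the tolerance and nearly doubles this difference: $\omega(2\theta)\ge2\omega(\theta)-\theta$. Since $\omega\le B$, iterating $\log_2(B/\varepsilon)$ times gives the bound. The full proof is in Appendix A.1.

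## 4 Lower Bounds: No Mechanism Does Better

Both rates are optimal, including the logarithm.

**Theorem 10 (Optimality).** *Let $0<\varepsilon\le B/8$. For every mechanism, possibly randomized, there are:*

*(a) a reciprocal instance and an input with $\|z-r\|_\infty\le\varepsilon$ on which $\mathbb E\operatorname{err}(\hat q,q)\ge\frac1{12}\sqrt{B\varepsilon}$;*

*(b) a mirrored instance and an input with $\|z-r\|_\infty\le\varepsilon$ on which $\mathbb E\operatorname{err}(\hat q,q)\ge\frac{\varepsilon}{8}\log_2\frac{B}{2\varepsilon}$.*

*Proof sketch.* In each case we construct two instances consistent with one input. For (a), the discounts realize the escalating chain in the proof of Theorem 7. For (b), positions lie on a cycle, and the two instances differ by rotating all notes one step. A dissimilarity built from the binary entropy function hides the rotation up to $\varepsilon$. The steep slope of entropy near zero then separates the qualities by a logarithmic factor. The full proof is in Appendix A.2.

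The conditions defining a mirrored instance cannot simply be removed.

**Proposition 11 (Each hypothesis is needed).** *Ratings do not determine quality differences if, in Proposition 3(a), one (i) drops symmetry, (ii) requires only $\{v_j\}\subseteq\{u_i\}$, or (iii) allows an infinite population with unbounded $d$.*

*Proof.* For (i), the matrices $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\begin{pmatrix}0&2\\0&0\end{pmatrix}$ differ by $j-i$ at entry $(i,j)$. Adding $j$ to $q_j$ and $-i$ to $b_i$ absorbs the difference.

For (ii), take $d(x,y)=(x-y)^2$, reviewers at $-1,0,1$ and notes at $-1,0$. Moving both notes one step right adds $2v_j-2u_i+1$ to $D_{ij}$. Adding $2v_j$ to $q_j$ and $1-2u_i$ to $b_i$ restores the ratings. For (iii), apply the same move with a reviewer and a note at every integer. ∎

## 5 Binary Votes and Rankings

### 5.1 A Jury Theorem without a Neutral Pool

We now let the platform see only sparse binary votes. Assume $|b_i|,|q_j|\le B$. Draw $M$ entries independently from an unknown distribution $P$ with $P_{ij}\ge\kappa/(nm)$. This distribution may depend on ideology and quality, which models self-selection. Each draw produces an independent vote that is "helpful" with probability $1/(1+e^{-r_{ij}})$. An adversary then replaces up to $\alpha M$ of the records, before the mechanism makes its random choices.

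Minorities must now be large enough to detect. Define the distance between reviewers $i,k$ as $\max_j|D_{ij}-D_{kj}|$, and the distance between notes likewise. Given a function $\pi:(0,\infty)\to(0,1]$, call an instance *$\pi$-represented at radius $t$* if every reviewer has at least $\pi(t)n$ reviewers within distance $t$, and every note has at least $\pi(t)m$ notes within distance $t$. With finitely many camps, $\pi$ can be the smallest share of any camp among reviewers or notes.

**Theorem 12 (Jury theorem).** *Fix $B\ge1$, $\delta,\kappa\in(0,1]$ and $\pi$. There are positive constants $K,\alpha,\varepsilon,t_1,t_2$ and a randomized polynomial-time mechanism, depending only on these, such that the following holds for all $n,m$.*

*Suppose the instance is $(\varepsilon/2)$-reciprocal and $\pi$-represented at radii $t_1$ and $t_2$, and $M\ge K(n+m)$. Then, for a random offset $c$ common to all notes,*

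$$\mathbb E\Big[\frac1m\,\#\{j:|\hat q_j-q_j-c|>\delta\}\Big]\le\delta .$$

*Proof sketch.* Max-norm logistic regression estimates most entries of $r$ accurately. A random panel of a constant number of reviewers and notes covers every camp, and is small enough to avoid all inaccurate entries. We score each note by adding it to the panel and leveling. The full proof and the constants are in Appendix A.3.

For example, let $d$ be a continuous dissimilarity on a compact metric space. Draw reviewer positions i.i.d. from one law and note positions i.i.d. from another, both with full support. Choose intercepts and qualities in $[-B,B]$ in any way. Cover the space by finitely many small balls. By uniform continuity and the law of large numbers, the hypotheses on the instance hold with probability tending to one as $n,m\to\infty$, for a $\pi$ that depends only on $d$ and the two laws. Skew therefore affects how many votes are needed, but not what the votes converge to.

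### 5.2 Rankings Alone

Theorem 12 assumes a known response function. In a rich infinite population, identification does not need one. Call an instance *complete* if, for every note $j$ and every $a\in\mathbb R$, some note has quality $a$ and the same column of $D$ as $j$. Define the disagreement of two reviewers by

$$\rho_{ik}=\sup_j(D_{ij}-D_{kj})-\inf_j(D_{ij}-D_{kj}).$$

**Theorem 13 (Ordinal identification).** *Consider two complete reciprocal instances $(b,q,D)$ and $(b',q',D')$ on the same reviewers and notes, with bounded discounts. Suppose each reviewer ranks the notes in the same weak order in both. If the numbers $\rho_{ik}$ generate a dense subgroup of $\mathbb R$, then $q'=\lambda q+c$ and $D'=\lambda D$ for some $\lambda>0$ and $c\in\mathbb R$.*

*Proof sketch.* Each reviewer's two rating scales differ by an increasing map. Comparing two reviewers shows that this map has constant increments over intervals of length $\rho_{ik}$. Density makes it affine, and Corollary 8 applies. The full proof is in Appendix A.4.

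The density condition holds for mirrored instances whose positions fill a connected compact metric space, with $d$ continuous and not identically zero. In that case disagreement is continuous in the two positions, vanishes when they coincide, and is at least $2d(u_i,u_k)$. It therefore takes an interval of values.

## 6 Discussion and Conclusion

Averaging biased ratings recovers quality when the biases cancel. Reciprocity offers a second route: each side's bias can be measured from its disagreement with the others and then removed. This requires every side to be present, but places no other condition on their numbers.

*Implications for Community Notes.* Quality and broad appeal are different quantities, as the center note in Table 1 shows. Recovering both $q$ and $D$ lets a platform set a threshold for each. Reciprocity can also be refuted by data. By Corollary 8, exact ratings admit a reciprocal instance precisely when $r+E$ has the form $b_i+q_j$. Passing this test does not prove that the true discounts are reciprocal, as Proposition 11(i) shows.

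*Limitations and future work.* Reciprocity is a substantive assumption. If one side is harsher than the other, part of the difference will be read as quality, within the bounds of Section 3. Leveling relies on the most partisan reviewers, so noisy data must first be denoised. The constants in Theorem 12 are far too large for practice, and its tolerated fraction of forged votes is correspondingly small. We have not run experiments and we prove no incentive guarantee. The optimal dependence of the number of votes on the smallest camp's share remains open.

## A Additional Proofs

### A.1 Recovery under Symmetry (Theorem 9)

**Step 1: Computation.** Start with all pairs of entries. While some pair violates the bisimulation condition relative to the current relation, delete it and its reverse. By induction no pair of $S_\theta(z)$ is deleted, since that relation is symmetric and contains the witnesses its pairs need. The final relation is a $\theta$-bisimulation, so it equals $S_\theta(z)$. There are at most $(nm)^2$ deletions, each found in polynomial time.

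**Step 2: Composition.** Write $S_\theta=S_\theta(r)$. We claim that

$$(e,e')\in S_\theta\ \text{ and }\ (e',e'')\in S_{\theta'}\quad\Longrightarrow\quad(e,e'')\in S_{\theta+\theta'}. \tag{6}$$

Given $f''$, choose $f'$ using $(e',e'')$, and then choose $f$ using $(e,e')$. The pair $(f,f'')$ lies in the composite relation, and $|C_r(e,f)-C_r(e'',f'')|\le\theta+\theta'$. The same holds for the composite in the other order. The union of the two composites is symmetric, so it is a $(\theta+\theta')$-bisimulation.

**Step 3: Mirrors.** Call $e'=(k,l)$ a *mirror* of $e=(i,j)$ if $u_k=v_j$ and $v_l=u_i$. This relation is symmetric, and every entry has a mirror. For such a pair, $D_{e'}=D_e$ and $C_r(e,e')=2D_e$.

If $e$ has positions $(x,y)$ and $f$ has positions $(x',y')$, then

$$C_r(e,f)=d(x,y)+d(x',y')-d(x,y')-d(x',y).$$

Since $d$ is symmetric, replacing both entries by mirrors leaves this unchanged. Thus mirror pairs belong to $S_0$. By (2),

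$$S_0\subseteq S_{8\varepsilon}(z)\subseteq S_{16\varepsilon}.$$

Let $\omega(\theta)=\max\{D_{e'}-D_e:(e,e')\in S_\theta\}$. Using a mirror for the lower bound and (2) for the upper bound, we obtain

$$D_e-2\varepsilon\le\hat D_e\le D_e+\tfrac12\omega(16\varepsilon)+2\varepsilon. \tag{7}$$

**Step 4: Doubling.** Let $(e,e')\in S_\theta$ attain $\omega(\theta)$, and let $f'$ be a mirror of $e'$. There is an $f$ with $(f,f')\in S_\theta$ and

$$D_e+D_f\ge C_r(e,f)\ge C_r(e',f')-\theta=2D_{e'}-\theta .$$

Hence $D_f-D_e\ge2\omega(\theta)-\theta$. Applying (6) along $e,e',f',f$ gives $(e,f)\in S_{2\theta}$. Therefore $\omega(\theta)\le\frac12\omega(2\theta)+\frac\theta2$.

Since $\omega\le B$, iterating $k$ times gives $\omega(\theta)\le2^{-k}B+k\theta/2$. With $\theta=16\varepsilon$ and $k=\lceil\log_2(B/\varepsilon)\rceil$,

$$\omega(16\varepsilon)\le8\varepsilon\log_2(B/\varepsilon)+9\varepsilon .$$

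By (7), each $z_{ij}+\hat D_{ij}$ is within $4\varepsilon\log_2(B/\varepsilon)+\frac{15}2\varepsilon$ of $b_i+q_j$. Averaging over $i$ proves the theorem. ∎

### A.2 Lower Bounds (Theorem 10)

Write $\operatorname{osc}(w)=\max_j w_j-\min_j w_j$, so that $\operatorname{err}(\hat q,q)=\frac12\operatorname{osc}(\hat q-q)$. Suppose one input is within $\varepsilon$ of the ratings of two instances with qualities $q,q'$. By the triangle inequality, every mechanism has expected error at least $\frac14\operatorname{osc}(q-q')$ on one of them.

**Part (a).** Put $\eta=2\varepsilon$ and $N=\lfloor\sqrt{B/(8\varepsilon)}\rfloor\ge1$. Index both reviewers and notes by $0,\dots,N+1$. Let

$$a_k=\eta\max(N-k,0),\qquad w_k=(-1)^ka_k,\qquad H_0=3\eta N,\qquad H_{k+1}=H_k+a_k+a_{k+1}.$$

For $s\in\{+1,-1\}$, define an instance by $b^s_k=q^s_k=sw_k/2$ and

$$D^s_{kk}=H_k+sw_k,\qquad D^s_{kl}=\max\{s(w_k+w_l)-\eta,\ 0\}\quad(k\ne l).$$

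*The discounts are bounded.* The diagonal is nondecreasing, because

$$D^s_{k+1,k+1}\ge H_{k+1}-a_{k+1}=H_k+a_k\ge D^s_{kk}.$$

Its first value is at least $2\eta N$. Its last two values both equal $\eta(N^2+3N)\le8\varepsilon N^2\le B$. Off-diagonal entries lie in $[0,2\eta N]$.

*Both instances are reciprocal.* Since $|w_k+w_{k+1}|\le\eta$, we have $D^s_{k,k+1}=D^s_{k+1,k}=0$. So $(k+1,k+1)$ answers $(k,k)$ for $k\le N$, and $(N,N)$ answers $(N+1,N+1)$.

Let $p=1$ if $s=+1$, and $p=0$ if $s=-1$. Then $sw_p\le-\eta(N-1)$, so row $p$ and column $p$ vanish off the diagonal. Hence $(p,p)$ answers every positive off-diagonal entry. Zero entries answer themselves.

*The ratings are close.* We have

$$r^{+}_{kl}-r^{-}_{kl}=w_k+w_l-(D^+_{kl}-D^-_{kl}).$$

This is zero on the diagonal and at most $\eta$ in absolute value elsewhere. The average of the two rating matrices is therefore within $\varepsilon$ of both. Finally,

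$$\operatorname{osc}(q^+-q^-)\ge w_0-w_1\ge\eta N\ge\sqrt{B\varepsilon/8},$$

and a quarter of this exceeds $\sqrt{B\varepsilon}/12$.

**Part (b).** Choose an odd $N$ with $B/(2\varepsilon)\le N\le B/\varepsilon$. For an integer $x$, let $\|x\|$ be its distance to the nearest multiple of $N$. Let $h$ be the binary entropy in bits, and put

$$\varphi(x)=\tfrac12\varepsilon N\,h(\|x\|/N).$$

We claim that

$$\varphi(x)\le\tfrac12\big(\varphi(x+y)+\varphi(x-y)\big)+\varepsilon\|y\|. \tag{8}$$

Jensen–Shannon divergence is at most total variation distance (Lin, 1991). For $p,p'\in[0,1]$ this says

$$h\big(\tfrac{p+p'}2\big)\le\tfrac12\big(h(p)+h(p')\big)+|p-p'|.$$

Since $\varphi$ is even and $N$-periodic, we may assume $0\le x,y\le N/2$. Apply the inequality to $p=(x+y)/N$ and $p'=|x-y|/N$, using $h(p)=h(1-p)$. It gives

$$\varphi(\max\{x,y\})\le\tfrac12\big(\varphi(x+y)+\varphi(x-y)\big)+\varepsilon\min\{x,y\}.$$

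As $\varphi$ increases on $[0,N/2]$, (8) follows.

For $t\in\{0,1\}$, define on $X=\mathbb Z/N\mathbb Z$

$$d_t(x,y)=\tfrac12\big(\varphi(2x-t)+\varphi(2y-t)\big)-\varphi(x+y-t)+\varepsilon\|x-y\|.$$

This is symmetric, zero on the diagonal, nonnegative by (8), and at most $\varepsilon N\le B$. Index reviewers and notes by $X$. Instance $t$ uses $d_t$ and

$$u_i=i,\qquad v_j=j+t,\qquad b^t_i=\tfrac12\varphi(2i-t),\qquad q^t_j=\tfrac12\varphi(2j+t).$$

Both instances are mirrored. Their ratings are

$$r^t_{ij}=\varphi(i+j)-\varepsilon\|i-j-t\|,$$

so $\|r^0-r^1\|_\infty\le\varepsilon$. The difference $q^1_j-q^0_j$ equals $\varphi(1)/2$ at $j=0$ and $-\varphi(1)/2$ at $j=(N-1)/2$. Thus

$$\operatorname{osc}(q^1-q^0)\ge\varphi(1)\ge\tfrac12\varepsilon\log_2N,$$

which proves (b). ∎

### A.3 The Jury Theorem (Theorem 12)

Define the constants in the following order:

$$\varepsilon=\frac{\delta^2}{196B},\qquad t_1=\frac\varepsilon{12},\qquad s=\Big\lceil\frac1{\pi(t_1)}\ln\frac4{\delta\,\pi(t_1)}\Big\rceil,\qquad \xi=\frac{\kappa\delta\varepsilon^2}{32e^{3B}s^2},$$

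$$t_2=\sqrt{\xi/2},\qquad R=B\big(2+\pi(t_2)^{-1/2}\big),\qquad K=(24R/\xi)^2,\qquad \alpha=\frac{\xi}{32B}.$$

For fixed $B$ and constant $\pi$, both $K$ and $1/\alpha$ are polynomial in $1/\delta$, $1/\kappa$ and $1/\pi$.

For $t\in\{t_1,t_2\}$, fix a maximal set of reviewers at pairwise distances greater than $2t$, and call its members *$t$-centers*. The balls of radius $t$ around them are disjoint, so there are at most $1/\pi(t)$ of them. Every reviewer is within $2t$ of one. Choose centers for notes in the same way.

**Step 1: A bounded-complexity approximation.** The max-norm $\|Z\|_{\max}$ is the minimum of $\max_i\|x_i\|_2\cdot\max_j\|y_j\|_2$ over factorizations $Z_{ij}=\langle x_i,y_j\rangle$. Let

$$\mathcal F=\{Z:\|Z\|_\infty\le3B,\ \|Z\|_{\max}\le R\}.$$

Form $D^\circ$ by replacing each row of $D$ with the row of a nearest $t_2$-center. Taking $x_i$ to be the indicator vector of that center shows $\|D^\circ\|_{\max}\le B\pi(t_2)^{-1/2}$. Hence the matrix $Z^\circ_{ij}=b_i+q_j-D^\circ_{ij}$ lies in $\mathcal F$, and $\|Z^\circ-r\|_\infty\le2t_2$.

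**Step 2: Denoising.** For a vote $y\in\{0,1\}$, let $\ell(x,y)=\ln(1+e^x)-yx$. The mechanism computes a matrix $z\in\mathcal F$ that minimizes the average loss on the received records to within $\xi/4$. This is a convex program over a semidefinite-representable set, so it takes polynomial time.

Let $L(Z)$ be the expected loss on an uncorrupted record, and $\hat L(Z)$ the average loss on the records before corruption. On $[-3B,3B]$, the loss is $1$-Lipschitz and takes values in $[0,4B]$. Corruption changes each average by at most $4B\alpha$, so

$$\hat L(z)\le\hat L(Z^\circ)+8B\alpha+\xi/4=\hat L(Z^\circ)+\xi/2. \tag{9}$$

We use two standard facts.

- By Grothendieck's inequality, $\mathcal F$ lies in $2R$ times the convex hull of the at most $2^{n+m}$ rank-one sign matrices (Srebro and Shraibman, 2005).
- For a $1$-Lipschitz loss, $\mathbb E\sup(L-\hat L)$ is at most twice the expected Rademacher complexity of the class. For the convex hull of $A$ sign-valued functions, that complexity is at most $\sqrt{2\ln A/M}$ (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

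Together they give

$$\mathbb E\sup_{\mathcal F}(L-\hat L)\le4R\sqrt{2\ln2/K}\le6R/\sqrt K=\xi/4. \tag{10}$$

The expected loss at entry $(i,j)$ is minimized at $r_{ij}$. Its second derivative on $[-3B,3B]$ lies between $e^{-3B}/4$ and $1/4$. Therefore

$$L(Z^\circ)-L(r)\le\frac{(2t_2)^2}8=\frac\xi4,\qquad L(z)-L(r)\ge\frac{\kappa e^{-3B}}{8nm}\sum_{i,j}(z_{ij}-r_{ij})^2 .$$

With (9) and (10), the first inequality gives $\mathbb E L(z)-L(r)\le\xi$. The second then gives

$$\mathbb E\,\frac1{nm}\sum_{i,j}(z_{ij}-r_{ij})^2\le\frac{\delta\varepsilon^2}{4s^2}.$$

Call an entry *bad* if $|z_e-r_e|>\varepsilon$. By Markov's inequality, the expected fraction of bad entries is at most $\delta/(4s^2)$.

**Step 3: A random panel.** Draw a list $I$ of $s$ reviewers and a list $J$ of $s$ notes, uniformly and independently. For each note $j$, let $J_j$ be $J$ with $j$ appended. Run leveling on the submatrix of $z$ indexed by $I\times J_j$, treating repeats as separate rows or columns. Let $\hat q_j$ be the score of the appended column.

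The probability that the panel misses the radius-$t_1$ ball of some $t_1$-center is at most

$$2\pi(t_1)^{-1}e^{-s\pi(t_1)}\le\delta/2 .$$

Suppose it misses none. Then every reviewer and every note is within $3t_1=\varepsilon/4$ of a panel member. Each entry has an $(\varepsilon/2)$-answer $(k,l)$ in the full matrix. Replacing $k$ and $l$ by nearby panel members turns it into an $\varepsilon$-answer. So $D$ restricted to $I\times J_j$ is $\varepsilon$-reciprocal for every $j$.

If, in addition, $I\times J_j$ contains no bad entry, Theorem 7 gives

$$|\hat q_j-q_j-c|\le\sqrt{10B\varepsilon}+10\varepsilon\le14\sqrt{B\varepsilon}=\delta,\qquad c=\frac1s\sum_{i\in I}b_i .$$

For a uniformly random $j$, each of the $s(s+1)$ entries of $I\times J_j$ is uniformly distributed and independent of $z$. The probability that one of them is bad is at most $s(s+1)\delta/(4s^2)\le\delta/2$. Adding the two failure probabilities proves the theorem. ∎

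### A.4 Ordinal Identification (Theorem 13)

By completeness, each reviewer's ratings take every real value in both instances. Since her rankings agree, $r'_{ij}=F_i(r_{ij})$ for an increasing bijection $F_i$ of $\mathbb R$. Such a map is continuous.

Fix reviewers $i,k$. Let $a_+$ and $a_-$ be the supremum and infimum of $r_{kj}-r_{ij}$ over all notes, and define $a'_\pm$ likewise from $r'$. These numbers are finite, and $a_+-a_-=\rho_{ik}$.

For $x\in\mathbb R$, consider the notes with $r_{ij}=x$, or equivalently $r'_{ij}=F_i(x)$. By completeness, every column of $D$ and every column of $D'$ occurs among them. On this set the supremum and infimum of $r_{kj}$ are therefore $x+a_\pm$, and those of $r'_{kj}$ are $F_i(x)+a'_\pm$. Since $F_k$ is increasing and continuous,

$$F_k(x+a_\pm)=F_i(x)+a'_\pm\qquad\text{for all }x .$$

Either equation shows that the graphs of all the $F_i$ are translates of the graph of one function $F$. Subtracting the two equations shows that $F(y+\rho_{ik})-F(y)$ does not depend on $y$.

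The set of $t$ for which $F(y+t)-F(y)$ does not depend on $y$ is a closed subgroup of $\mathbb R$. It contains every $\rho_{ik}$, so it is all of $\mathbb R$. Thus $F-F(0)$ is additive and continuous, and $F$ is affine with some slope $\lambda>0$.

It follows that $r'_{ij}=\lambda r_{ij}+c_i$ for some constants $c_i$. The ratings $r'$ then arise from two reciprocal instances with bounded discounts, one with $(q',D')$ and one with $(\lambda q,\lambda D)$. Corollary 8 gives $D'=\lambda D$ and $q'=\lambda q+c$. ∎
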